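# All-root spanning trees with one cost vector: an approximation scheme under bounded asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaibel's all-root problem asks for a spanning tree whose orientations from all vertex roots have least total cost. It was recently proved NP-hard when each root has its own arc-cost vector. We ask what happens when the roots share one vector. The problem remains NP-hard, even with costs in $\{0,1\}$ or in $\{1,2\}$. However, if the costs of opposite arcs differ by at most a fixed factor, it has a polynomial-time approximation scheme on all connected graphs. The scheme also allows root weights, and it meets any feasible system of root budgets within a factor $1+\varepsilon$. The proof combines a lemma on identifying vertices with a decomposition of an arbitrary tree along metric balls. Unless P = NP, neither hypothesis can be dropped: independent vectors with entries in $\{1,2\}$ admit no such scheme, and a shared vector of unbounded asymmetry admits no constant-factor approximation.

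## 1 Problem and result

Let $G=(V,E)$ be a connected simple graph on $N\ge2$ vertices, and let $A$ contain both orientations of every edge. Write $\bar a$ for the reverse of an arc $a$, and $T^r$ for the orientation of a tree $T$ away from $r$. The cost of a set of arcs is the sum of their costs. Given vectors $c_r:A\to\mathbb Z_{\ge0}$, Kaibel's problem [2] is to find a spanning tree minimizing

$$F(T)=\sum_{r\in V}c_r(T^r). \tag{1}$$

All input numbers are encoded in binary.

The note [1] proves the decision version NP-complete with costs in $\{0,1,2\}$. Its reduction gives every clause a root with a private cost vector, so it does not show whether the difficulty comes from disagreement among the roots. We therefore study the case $c_r=c$ for all $r$. This is the cost of letting every vertex broadcast over one shared tree when the price of a link depends on its direction.

Say that $c$ has *asymmetry at most* $\rho$ if $c(\bar a)\le\rho\,c(a)$ for every arc $a$. This places no restriction on the relative costs of different edges. For $\rho=1$ the problem is the minimum spanning tree problem. In general, a minimum spanning tree for the larger of the two arc costs is a $\rho$-approximation.

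**Theorem 1.** *Fix $\rho\ge1$ and $\varepsilon>0$. There is a deterministic polynomial-time algorithm with the following property. Its input consists of $G$, one vector $c$ of asymmetry at most $\rho$, weights $\lambda_r\in\mathbb Z_{\ge0}$, and budgets $b_r\in\mathbb Z_{\ge0}\cup\{\infty\}$. Call a spanning tree $T$ feasible if $c(T^r)\le b_r$ for all $r$. If a feasible tree exists, the algorithm returns a spanning tree $S$ with*

$$c(S^r)\le(1+\varepsilon)b_r\quad(r\in V),\qquad
\sum_r\lambda_r c(S^r)\le(1+\varepsilon)\min_{T\text{ feasible}}\sum_r\lambda_r c(T^r).$$

In particular, (1) has a polynomial-time approximation scheme for a shared vector of bounded asymmetry. Our second theorem shows that an exact algorithm cannot be expected and that both hypotheses matter.

**Theorem 2.**

1. *For every fixed integer $t\ge0$, deciding whether some tree has $F(T)\le K$ is NP-complete even when all roots share one vector with entries in $\{t,t+1\}$.*
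2. *For a shared vector with no bound on its asymmetry, approximating the minimum of $F$ within $\alpha\ln N$ is NP-hard, for some constant $\alpha>0$.*
3. *For every fixed integer $t\ge1$ and independent vectors with entries in $\{t,t+1\}$, approximating the minimum of $F$ within $1+1/(729t)$ is NP-hard.*

Part 1 strengthens the theorem of [1] to one vector and two cost values. It also excludes a fully polynomial scheme in Theorem 1 for every $\rho>1$, unless P = NP. Thus, for costs in $\{1,2\}$, sharing the vector leaves exact optimization hard but changes whether an approximation scheme exists.

## 2 Identification and decomposition

The first lemma depends on the roots sharing their costs.

**Lemma 1 (Identification).** *Let $J$ be a tree with a nonnegative cost on both orientations of each edge. Partition its vertices, and write $[r]$ for the part containing $r$. Let $H$ be the multigraph on the parts formed by the edges of $J$ between different parts, and let $O_r$ be its orientation inherited from $J^r$. One can find in polynomial time a spanning tree $Q$ of $H$ with*

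$$c(Q^{[r]})\le c(O_r)\qquad\text{for every vertex } r \text{ of } J.$$

*Proof.* If a part $U$ contains $e(U)$ edges of $J$, its indegree in $O_r$ is

$$|U|-e(U)-\mathbf 1_{r\in U}. \tag{2}$$

Fix a vertex $s$. By a minimum-cost flow computation, find a cheapest orientation $O$ of $H$ with the same indegrees as $O_s$. The number of arcs entering a set of nodes is the sum of their indegrees minus the number of edges inside the set. It is therefore the same in $O$ and $O_s$, so every node is reachable from $[s]$ in $O$.

Give each arc $a$ of $O$ the length $c(\bar a)-c(a)$. Reversing a directed cycle preserves indegrees, so no directed cycle has negative length. Let $Q$ be the underlying tree of a shortest-path arborescence of $O$ from $[s]$, and let $\pi(r)$ be the distance to $[r]$. Moving the root of $Q$ reverses exactly the path between the two roots. Since costs are nonnegative,

$$c(Q^{[r]})=c(Q^{[s]})+\pi(r)\le c(O)+\pi(r).$$

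By (2), the arcs of $O$ that are reversed in $O_r$ have net outflow $\mathbf 1_{s\in U}-\mathbf 1_{r\in U}$ at each part $U$. They decompose into a directed path from $[s]$ to $[r]$, possibly trivial, and directed cycles. Their total length is $c(O_r)-c(O)$, which is consequently at least $\pi(r)$. ∎

Put $w(\{u,v\})=\max\{c(u,v),c(v,u)\}$, and let $d$ be the shortest-path distance in $(G,w)$. From now on, weights and lengths of edges refer to $w$. For nonempty $P\subseteq V$, let $\operatorname{mst}(P)$ be the weight of a minimum spanning tree of the complete graph on $P$ under $d$. An edge or arc *crosses* a set if exactly one of its ends lies in that set. A *branching* is a vertex-disjoint union of arborescences.

**Lemma 2 (Marking).** *Let $B$ be a branching and $\tau$ a positive integer. There is a set $Y$ of at most $w(B)/\tau$ nonroot vertices such that, after the arcs entering $Y$ are deleted, every directed path has length less than $\tau$. It can be found in time polynomial in the input size and $\tau$.*

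*Proof.* Let $p(v)$ be the length of the path to $v$ from its root. For each residue $\theta$ modulo $\tau$, let $Y_\theta$ contain the head of every arc $(u,v)$ for which $(p(u),p(v)]$ contains an integer congruent to $\theta$. An arc of length $\ell$ contributes to at most $\ell$ of these $\tau$ sets. Take a smallest one. A surviving path covers an interval that misses a residue, so its length is less than $\tau$. ∎

A *ball* is a set $\{v:d(u,v)\le t\}$ with $u\in V$ and $t\ge0$. There are at most $N^2$ distinct balls. Let $\mathcal B_q$ consist of the nonempty Boolean combinations of at most $q$ balls. It has at most $2^{2^q}N^{2q}$ members and, for fixed $q$, can be listed in polynomial time.

A *$q$-hierarchy* is a rooted binary tree of sets from $\mathcal B_q$, with root $V$, in which every nonleaf set is the disjoint union of its two children. Its leaves are called *pieces*.

Until the proof of Theorem 1, let $k\ge3$ be an integer and let $L$ be a positive multiple of $k^2$.

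**Lemma 3 (Decomposition).** *There is an integer $q$, depending only on $k$, such that every spanning tree $T$ with $w(T)\le L$ has a $q$-hierarchy, and a nonempty set $P_U\subseteq U$ of at most $q$ portals in each piece $U$, with these properties:*

*(a) At most $q$ edges of $T$ cross any set of the hierarchy. Both ends of every edge of $T$ between different pieces are portals.*

*(b) Every vertex of a piece $U$ is joined to $P_U$ by a path in $T[U]$ of length at most $L/k^2$.*

*(c) $\sum_U\operatorname{mst}(P_U)\le8L/k^2$.*

*Proof.* Root $T$ anywhere and apply Lemma 2 with $\tau=L/k^2$. Together with the root, the marked vertices form a set $P_0$ of size at most $k^2+1$ that is within $T$-distance $L/k^2$ of every vertex.

For any nonempty $U\subseteq V$, let $P_U$ contain those vertices of $U$ that belong to $P_0$ or meet an edge of $T$ crossing $U$. Then (b) holds for every $U$: follow the short path toward $P_0$ until it ends or is about to leave $U$. The second assertion of (a) is also automatic.

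*Moats.* For $t\ge0$, join two portals of $U$ when their distance is at most $2t$, and call the resulting components *clusters*. If there are at least two clusters, each cluster $C$ defines a *moat of radius $t$*,

$$\{v\in U:d(v,C)\le t\}.$$

Moats of equal radius are disjoint, and clusters only merge as $t$ grows. Hence the moats of $U$ form a laminar family. Each contains a portal of $U$ and misses another.

Let $\mathcal M_U(t)$ be the set of moats of radius $t$. By Kruskal's algorithm, $\operatorname{mst}(P_U)$ is twice the integral over $t$ of the number of clusters minus one. Thus

$$\operatorname{mst}(P_U)\le2\int_0^\infty|\mathcal M_U(t)|\,dt. \tag{3}$$

Suppose an edge $e=\{u,v\}$ of $T[U]$ crosses a moat of radius $t$ containing $u$. A portal nearest to $u$ lies in the cluster of that moat, so

$$d(u,P_U)\le t<d(u,P_U)+w(e).$$

At each radius, $u$ lies in at most one moat. Applying this to both ends of $e$ gives

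$$\int_0^\infty\#\{X\in\mathcal M_U(t):e\text{ crosses }X\}\,dt\le2w(e). \tag{4}$$

*Construction.* Call a moat of $U$ *free* if no edge of $T[U]$ crosses it, and *thin* if at most $k^2$ do. Begin with the single piece $V$ and repeat the following round.

1. While some current piece $U$ has a free moat $X$, split $U$ into $X$ and $U\setminus X$. Moats are recomputed in the new pieces.
2. Let $R$ contain every edge of $T$ that lies inside a current piece and crosses a thin moat of that piece. If $w(R)\le L/k^2$, stop.
3. Otherwise, split each piece $U$ along the laminar family consisting of $U$ and its thin moats. From each member, starting with $U$, split off its maximal proper submembers one at a time. Omit a split whose remainder would be empty.

Step 3 turns all edges of $R$ into edges between pieces. Since $w(T)\le L$, there are at most $k^2$ rounds.

At termination no moat is free. Every thin moat is therefore crossed by an edge of $R$ in its piece, and every other moat is crossed by more than $k^2$ tree edges in its piece. By (4),

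$$\sum_U\int_0^\infty|\mathcal M_U(t)|\,dt\le2w(R)+2w(T)/k^2\le4L/k^2.$$

Together with (3), this proves (c).

*The bound $q$.* Suppose a piece begins a round with at most $p$ defining balls, $p$ crossing edges and $p$ portals. Initially $p=k^2+1$ suffices.

A free split distributes the existing crossing edges and portals between two parts, and both parts receive a portal. Step 1 therefore makes fewer than $p$ splits within the piece, each using at most $p$ new balls. The resulting sets need at most $p^2$ balls and still have at most $p$ crossing edges and $p$ portals.

In step 3, each member has at most $p$ maximal proper submembers, since these are disjoint and contain portals. Every new set is thus a Boolean combination of its piece and at most $p+1$ thin moats. It needs at most $p^2+p(p+1)$ balls and has at most $p+k^2(p+1)$ crossing edges. Its portals outnumber its crossing edges by at most $k^2+1$. Iterating these bounds $k^2$ times gives $q$. ∎

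## 3 Algorithm

Fix $q$ as in Lemma 3. A *sketch* consists of a $q$-hierarchy, a nonempty set $P_U\subseteq U$ of at most $q$ portals for each piece, and a set $Q\subseteq E$, subject to two conditions.

- **(S1)** The edges of $Q$ join portals and form a spanning tree on the pieces. At most $q$ of them cross any set of the hierarchy.
- **(S2)** For every piece $U$, each component of $G[U]$ meets $P_U$, and $d(v,P_U)\le L/k^2$ for all $v\in U$.

Let $\beta_U$ be the least cost of a spanning branching of $G[U]$ with root set $P_U$. It is computable by Edmonds' algorithm [3] after merging $P_U$ into one root. Define the *charge* of a piece and the *value* of the sketch at $r$ by

$$\gamma_U=\beta_U+\operatorname{mst}(P_U),\qquad h(r)=c(Q^{[r]})+\sum_U\gamma_U, \tag{5}$$

where $[r]$ is the piece containing $r$. The value is an integer and is constant on each piece.

**Lemma 4 (From trees to sketches).** *For every spanning tree $T$ with $w(T)\le L$, some sketch satisfies $h(r)\le c(T^r)+9L/k^2\le2L$ for all $r$.*

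*Proof.* Take the hierarchy and portals of Lemma 3. Apply Lemma 1 to $T$ and its partition into pieces, obtaining $Q\subseteq T$. Properties (a) and (b) give (S1) and (S2). Moreover, $c(Q^{[r]})$ is at most the cost of the arcs of $T^r$ between pieces.

The arcs of $T^r$ inside a piece $U$ form a spanning branching of $U$ whose roots, except possibly $r$, are portals. In the one piece containing $r$, reverse the path from $r$ to a portal supplied by (b). This raises the cost by at most $L/k^2$. Deleting all arcs that enter portals now leaves a branching with root set $P_U$ in each piece.

Hence $\sum_U\beta_U$ is at most $L/k^2$ plus the cost of the arcs of $T^r$ inside pieces. Adding (c) proves the first inequality. The second follows from $c(T^r)\le L$ and $k\ge3$. ∎

**Lemma 5 (From sketches to trees).** *Suppose $c$ has asymmetry at most $\rho$. From a sketch with $h\le2L$, one can compute, in time polynomial in the input size and $L$, a spanning tree $S$ with $c(S^r)\le h(r)+(2\rho+1)L/k$ for all $r$.*

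*Proof.* Let $B$ be the union of branchings attaining the costs $\beta_U$. Then $w(B)\le\rho\,c(B)\le2\rho L$. Lemma 2 with $\tau=L/k$ gives a set $Y$ of at most $2\rho k$ vertices. Delete the arcs entering $Y$ to obtain $B'$.

In each piece $U$, merge the roots $P_U\cup(Y\cap U)$ of $B'$ into one node. The edges of $B'$ and $Q$ now form a tree $J$. Rooted at the image of $r$, this tree consists of $Q^{[r]}$ and of $B'$ with one path of length at most $L/k$ reversed. Thus

$$c(J^r)\le c(Q^{[r]})+\sum_U\beta_U+L/k. \tag{6}$$

Let $Z\subseteq E$ be a union of shortest paths that realize each $\operatorname{mst}(P_U)$ and join each $y\in Y$ to a nearest portal of its piece. These paths may pass through other pieces. By (S2),

$$w(Z)\le\sum_U\operatorname{mst}(P_U)+2\rho k\cdot L/k^2. \tag{7}$$

Every merged set lies in one component of $(V,Z)$, so these components partition the nodes of $J$. Apply Lemma 1 to this partition. It gives a spanning tree $Q'$ on the components whose orientation from the component of $r$ costs at most $c(J^r)$.

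Let $S$ consist of $Q'$ and a spanning tree of each component of $(V,Z)$. Then $S$ is a spanning tree of $G$, and $c(S^r)\le c(J^r)+w(Z)$. Now add (6) and (7). ∎

**Lemma 6 (Optimizing sketches).** *Fix $k$. Given weights $\lambda_r$ and integers $b'_r\le2L$, one can find a sketch minimizing $\sum_r\lambda_rh(r)$ subject to $h(r)\le b'_r$ for all $r$, or report that none exists, in time polynomial in the input size and $L$.*

*Proof.* Fix $s\in V$ and try every $h_0\in\{0,\dots,2L\}$ as the value $h(s)$. Represent $Q$ by arcs, and give each piece a label $(g_U,h_U)\in\{0,\dots,N\}\times\{0,\dots,2L\}$. Impose these conditions:

- The piece $[s]$ has no entering arc and has $h_{[s]}=h_0$. Every other piece has exactly one entering arc.
- An arc $a$ from $U$ to $U'$ satisfies $g_{U'}=g_U+1$ and $h_{U'}=h_U+c(\bar a)-c(a)$.
- The charges of all pieces and the costs of all arcs sum to $h_0$.

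The labels $g_U$ exclude directed cycles, so the arcs form an arborescence on the pieces. The remaining equations say that $h_U$ is the value (5) on $U$. Conversely, every sketch with $h\le2L$ and $h(s)=h_0$ has such labels, with $g_U$ the depth of $U$ in $Q^{[s]}$.

A *labelled arc* is an arc with one label at each end, satisfying the second condition. A *state* is a triple $(X,D,z)$, where $X\in\mathcal B_q$, the set $D$ consists of at most $q$ labelled arcs crossing $X$, and $z\in\{0,\dots,2L\}$. The number $z$ records the charges of the pieces within $X$ plus the costs of the arcs entering those pieces. Process states by increasing $|X|$, giving each the least objective value obtainable by the following rules.

*Leaf.* Try every nonempty $P_X\subseteq X$ of size at most $q$ and every label $(g_X,h_X)$. Require (S2) and the first condition above for $X$. Require that every arc of $D$ has its end in $X$ at a portal and carries this label there. Require also that $h_X\le b'_r$ for all $r\in X$, and that $z$ equals $\gamma_X$ plus the cost of the entering arc, if any. The objective value is $h_X\sum_{r\in X}\lambda_r$.

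*Split.* Try all states $(X_1,D_1,z_1)$ and $(X_2,D_2,z_2)$ such that $X_1,X_2$ partition $X$ and $z=z_1+z_2$. Require that $D_1$ and $D_2$ contain the same labelled arcs between $X_1$ and $X_2$, and that their other arcs together form $D$. Add the two objective values.

Consider a derivation of $(V,\varnothing,h_0)$. An arc listed by one leaf persists up to the split separating its ends, is matched there, and descends to the leaf containing its other end. Such derivations are therefore exactly the labelled sketches that meet the bounds. There are polynomially many states and choices, and backtracking recovers an optimal sketch. ∎

*Proof of Theorem 1.* We may assume that $\rho$ is an integer and $\varepsilon\le1$. Let $M$ be the least $w$-weight of a spanning tree. If $M=0$, return such a tree. Otherwise, every spanning tree satisfies

$$M/\rho\le w(T)/\rho\le c(T^r)\le w(T). \tag{8}$$

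A tree with $w(T)>\rho M$ is thus worse at every root than a tree of weight $M$. Hence an optimal feasible tree $T$ has $w(T)\le\rho M$. Set

$$k=\left\lceil\frac{2\rho^2(2\rho+11)}{\varepsilon}\right\rceil,\qquad L=2k^2N,\qquad \eta=\frac{2\rho M}{L},\qquad c'=\lceil c/\eta\rceil.$$

The vector $c'$ has asymmetry at most $\rho$ because $\rho$ is an integer. Under $c'$, the weight of $T$ is at most $L/2+N\le L$, and $c'(T^r)\le c(T^r)/\eta+L/k^2$.

Apply Lemmas 4–6 to $c'$. Lemma 4 gives a sketch whose value at every $r$ is at most $2L$ and at most $c(T^r)/\eta+10L/k^2$. This sketch is feasible in Lemma 6 for

$$b'_r=\min\{2L,\lfloor b_r/\eta+10L/k^2\rfloor\}.$$

Compute an optimal sketch for these bounds, and convert it to a tree $S$ by Lemma 5. Put $\Delta=(2\rho+11)\eta L/k$. Since $c\le\eta c'$, we obtain

$$c(S^r)\le b_r+\Delta,\qquad \sum_r\lambda_rc(S^r)\le\sum_r\lambda_r\bigl(c(T^r)+\Delta\bigr).$$

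By the choice of $k$ and (8), $\Delta\le\varepsilon M/\rho\le\varepsilon c(T^r)\le\varepsilon b_r$ for every $r$. The running time is polynomial because $k$ is fixed and $L=2k^2N$. ∎

**Corollary 1.** *For a shared vector of asymmetry at most a fixed $\rho$, minimizing $\max_r c(T^r)$ has a polynomial-time approximation scheme.*

*Proof.* Give all roots the same integer budget $b$. Call $b$ successful if the algorithm returns a tree with maximum cost at most $(1+\varepsilon)b$. Every $b$ that is at least the optimum is successful, including $b=M$. Binary search finds a successful $b$ that is zero or has an unsuccessful predecessor. This $b$ is at most the optimum. ∎

## 4 Reductions

We now prove Theorem 2. As in [1], adding $t$ to every cost adds $tN(N-1)$ to every objective value. For parts 1 and 3 we therefore work with costs in $\{0,1\}$.

*Proof of part 1.* Membership in NP follows by evaluating (1). We reduce from satisfiability of a formula with $n\ge1$ variables and $m\ge1$ nonempty clauses.

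Create a hub $s$ with $10n+m$ pendant leaves, whose edges cost zero in both directions. For each variable, create a four-cycle

$$x_i\to y_i\to\bar x_i\to y'_i\to x_i,$$

with cost zero in the displayed direction and one in the reverse direction. Join both literal vertices $x_i,\bar x_i$ to $s$, at cost one in both directions. Give each clause a vertex joined to its literals, at cost zero from literal to clause and one from clause to literal. Set $K=Nn+6n+m$.

Every arc entering a variable's cycle from outside costs one. Hence $c(T^r)\ge n-1$ for the $4n$ roots on these cycles, and $c(T^r)\ge n$ for all other roots. If $c(T^s)\ge n+1$, the same holds at every pendant leaf, and

$$F(T)\ge Nn+(10n+m+1)-4n>K.$$

Thus $F(T)\le K$ forces $c(T^s)=n$. In that case $T^s$ enters each cycle exactly once, at a literal that we declare true, and continues along three arcs of cost zero.

Put $e(r)=c(T^r)-n$. Along an arc $a$ of $T^s$, this quantity changes by $c(\bar a)-c(a)$. The change is $0$ on arcs leaving $s$, $+1$ on cycle arcs and arcs entering clauses, and $-1$ on arcs leaving clauses. Every decrease immediately follows an increase, so $e\ge0$.

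Each cycle therefore contributes at least $0+1+2+3=6$ to $\sum_re(r)$. Each clause contributes at least $1$, and at least $3$ if its parent is a false literal. Consequently $F(T)\le K$ makes the parent of every clause true.

Conversely, given a satisfying assignment, attach each true literal to $s$, follow its cycle for three arcs, and attach every clause to a true literal. With the pendant edges this gives a tree of cost exactly $K$. ∎

*Proof of part 2.* For some constant $\alpha_0>0$, approximating Set Cover with $n$ elements and $m$ sets within $\alpha_0\ln(n+m)$ is NP-hard [4]. Assume that every element belongs to some set.

Create hubs $s,s'$ joined at cost zero in both directions. Each set has a vertex $u$, adjacent to both hubs, with

$$c(s,u)=c(u,s)=1,\qquad c(s',u)=0,\qquad c(u,s')=nm.$$

Each element has $p=m^2+2$ copies. Join each copy to the sets containing that element, at cost zero from set to copy and one from copy to set. Then $N=np+m+2\le2np$.

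Given a cover of size $\kappa$, use the hub edge, attach the sets of the cover to $s$, and attach the other sets to $s'$. Attach every copy to a set of the cover. This tree has

$$F(T)\le N(\kappa+1)+nm^2\le5np\kappa.$$

Conversely, given any spanning tree $T$, let $\mathcal C$ contain the sets not adjacent to $s'$ in $T$. From a root that is an element copy, every member of $\mathcal C$ is entered at cost one. Hence $F(T)\ge np|\mathcal C|$.

If $\mathcal C$ misses an element, then the orientation from each of its $p$ copies contains an arc from a set to $s'$, so $F(T)\ge npm$. In that case take all $m$ sets instead. Either way we find a cover of size at most $F(T)/(np)$.

An approximation ratio for $F$ therefore transfers to Set Cover with a loss of a factor $5$. Since $N$ is polynomial in $n+m$, the claim follows. ∎

*Proof of part 3.* Given $m$ four-element sets, say that a bipartition of their union *splits* a set if the set meets both sides. Håstad [5] proved that, for every $\delta>0$, it is NP-hard to distinguish instances in which all sets can be split from those in which at most a fraction $7/8+\delta$ can. Taking $\delta=1/72$, every bipartition of a no-instance leaves at least $m/9$ sets unsplit.

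Join two hubs $s_1,s_2$ by a path with $m+1$ edges. Give each element a vertex adjacent to both hubs. Give each set $j$ two vertices $v_{j,1},v_{j,2}$, each adjacent to its four elements. Then $N\le7m+2\le9m$. Root $v_{j,i}$ pays one for each arc of the path directed toward $s_i$. All other costs are zero.

If a bipartition splits every set, use the whole path and attach each element to the hub of its side. Attach $v_{j,i}$ to an element on side $i$. This tree has cost zero.

Now consider a spanning tree of a no-instance. It omits at most one edge of the path. If it omits one, the roots $v_{j,1},v_{j,2}$ orient the other $m$ edges identically and together pay $m$, for every $j$.

If it contains the whole path, removing the interior of the path leaves two trees, which bipartition the elements. For an unsplit set, both of its vertices lie in the same tree, so they orient the path identically and together pay $m+1$.

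In both cases $F(T)\ge m^2/9\ge N^2/729$. After the shift by $t$, the optimum is $tN(N-1)$ for a yes-instance and exceeds $(1+1/(729t))\,tN(N-1)$ for a no-instance. ∎

This last construction also shows that Lemma 1 fails for independent vectors. Identifying the two hubs of a zero-cost tree turns the path into a cycle, and every spanning tree of the resulting graph has total cost $m^2$.

## 5 Verification, attribution and status

No computations were run, and none is needed for the proofs. The external inputs are standard algorithms for flows, shortest paths, spanning trees and arborescences, the NP-completeness of satisfiability, and the hardness results [4, 5].

The objective is Kaibel's [2]. The use of clause vertices that select a literal, and the uniform cost shift, follow [1]. The cycle and path reversals in Lemma 1 are standard for orientations with prescribed indegrees. Backman, Baker and Yuen [6] use linear objectives to relate reversal classes to spanning trees.

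Moats come from primal-dual network design [7]. Dynamic programming over a hierarchy with few crossings follows Arora [8], and Bartal, Gottlieb and Krauthgamer [9] treat dense regions separately in doubling metrics. Lemma 3 needs no dimension bound, because its pieces may be large: inside them the algorithm only computes branchings. Cutting and reconnecting deep branches, as in Lemma 5, is in the spirit of Khuller, Raghavachari and Young [10].

The closest approximation scheme known to us is that of Wu et al. [11] for minimum routing cost spanning trees. That objective sums symmetric distances between pairs, whereas (1) charges whole orientations. A single tree for all broadcast sources was studied with wireless power costs in [12]. We know of no earlier approximation scheme for the objective considered here.

The exponent of the running time grows very quickly with $\rho$ and $1/\varepsilon$. We do not determine whether it can be made independent of them.

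**AI assistance and review.** An AI system produced this note, including its proofs. It has not been refereed.
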